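# Multiple instance margin maximization by alternation stays slow on perturbed data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum margin classifiers for multiple instance learning (MIL) are usually trained by the MI-SVM heuristic. It alternates between selecting one instance from each positive bag and solving a support vector machine problem, until the selection is stable. We prove that this heuristic does not have polynomial smoothed complexity. First, we construct data sets of at most $n$ instances on which it needs $n^{\Omega(\log n/\log\log n)}$ iterations from its standard starts, after *every* perturbation within an inverse polynomial radius. Second, we construct data sets on which, with high probability under Gaussian noise of inverse polynomial size, it needs $2^{n^{\Omega(1)}}$ iterations from some start that depends on the noise. Both results concern exact termination. They hold for the 1-norm and the 2-norm soft margin, with a linear kernel, bags of size at most two, and a dimension that grows with $n$.

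*Keywords:* Multiple instance learning; Support vector machines; Alternating minimization; Smoothed analysis; Lower bounds

## 1. Introduction

In multiple instance learning (MIL), labels are attached to bags of instances. A bag is positive when it contains a positive instance, but the learner is not told which one. The model originates in drug activity prediction [7]. A maximum margin classifier for such data has to choose both a hyperplane and a representative of every positive bag.

Kundakcioglu, Seref and Pardalos [10] formulate this choice as a mixed 0–1 quadratic program and prove that it is $\mathcal{NP}$-hard. In their experiments, neither their branch and bound algorithm nor a commercial solver solves problems with more than 120 instances to optimality within an hour. Practice therefore relies on the MI-SVM heuristic of Andrews, Tsochantaridis and Hofmann [1], which alternately optimizes the hyperplane and the representatives. The upper bounding scheme of [10] is one round of this heuristic, and the same alternation is used to train latent support vector machines (SVMs) [8]. Related iterations are studied in [11,13]. Such methods are commonly observed to stop after a few rounds.

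The accepted way to explain such an observation is smoothed analysis [17], which bounds the running time after a small random perturbation of an arbitrary input. It succeeds for the closest relatives of MI-SVM. Local search for clustering can be very slow in the worst case [3,14,18]. Yet under Gaussian noise of standard deviation $\sigma$, the $k$-means method stops in expected time polynomial in the input size and $1/\sigma$, in any dimension and from any start [2]. The iterative closest point method also has polynomial smoothed complexity [4].

This paper shows that no such theorem holds for MI-SVM. We prove two results for bags of size at most two and instances of bounded norm.

* There is a ball of data sets, of inverse polynomial radius, on all of which the heuristic takes $n^{\Omega(\log n/\log\log n)}$ iterations. This holds from the start used in [1], from the start used in [10], and from almost every initial selection (Theorem 4.1).
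* If the start may depend on the noise, as it may in the upper bound of [2], then the number of iterations under small Gaussian noise is $2^{\Omega(n^{1/21})}$ with high probability (Theorem 4.4).

We know of no earlier superpolynomial smoothed lower bound for this heuristic. The closest results for other algorithms concern policy iteration [5] and the 3-FLIP method for Max-Cut [15]. There the noise changes the numbers on a fixed graph, and absent edges stay absent. Here every coordinate of every instance is perturbed, so every part of a construction disturbs every other part. These disturbances are much larger than a typical step of a long run, and they have to be cancelled. In the first theorem, the data make the heuristic itself measure and cancel them. In the second, the initial selection cancels them.

Several ingredients have precedents. The recursion that runs a gadget, resets it and runs it again is used for $k$-means in [3,18]. The tendency of a selected instance to remain selected is familiar from latent SVMs [16], and we use it as memory. Our calibration imitates offset trimming by successive approximation in analog circuits. The second moment argument follows work on random subset sums [9,12].

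Section 2 describes the heuristic and reduces it to a discrete dynamical system. Section 3 constructs slow systems. Section 4 proves the two theorems, and Section 5 discusses their limits.

## 2. Alternating margin maximization for multiple instance data

In this section, we write the heuristic in dual variables and show that a large family of dual problems can be realized by data. Unmarked norms are Euclidean or spectral.

### 2.1. Problem formulation

Patterns $\mathbf x_l$ are grouped into disjoint bags, and $y_l\in\{1,-1\}$ is the label of the bag of $\mathbf x_l$. All our negative bags are singletons. A *selection* $s$ contains one instance from each bag. Its SVM problem is

$$\min_{\psi,\,b,\,\xi\ge0}\ \frac12\|\psi\|^2+\frac{C}{1+\nu}\sum_{l\in s}\xi_l^{1+\nu}\quad\text{s.t.}\quad y_l(\langle\psi,\mathbf x_l\rangle+b)\ge1-\xi_l,\quad l\in s. \tag{1}$$

Minimizing also over $s$ gives the formulation of [1] when $\nu=0$ and that of [10] when $\nu=1$. We fix $\nu\in\{0,1\}$ and take $C=1$. Any other $C$ is covered by multiplying the data by $C^{-1/2}$.

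An *iteration* solves (1) and then selects, in each positive bag, an instance that maximizes $\langle\psi,\mathbf x_l\rangle$. Ties may be broken arbitrarily. The heuristic stops when the current selection is *stable*, that is, when it already consists of maximizers.

The first hyperplane may come from an initial selection or from one of two standard starts. The *centroid start* [1] represents each positive bag by its mean. The *all-instances start* [10] treats every instance of a positive bag as a separate positive example.

For multipliers $a$, let $\psi=\sum_l y_la_l\mathbf x_l$, and let $a(B)$ be the sum of the multipliers in bag $B$. The dual objective, to be minimized subject to $\sum_l y_la_l=0$, is

$$\mathcal D(a)=\frac12\|\psi\|^2+\frac\nu2\sum_B a(B)^2-\sum_l a_l. \tag{2}$$

The bias $b$ is the Lagrange multiplier of the equation. Define the *residual* of an instance $l\in B$ by

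$$z_l=1-y_l(\langle\psi,\mathbf x_l\rangle+b)-\nu\,a(B). \tag{3}$$

Suppose that $a\ne0$ is supported on $s$ and that

$$\sum_l y_la_l=0,\qquad 0\le a_l<1,\quad z_l\le0,\quad a_lz_l=0\quad(l\in s). \tag{4}$$

By the Karush–Kuhn–Tucker conditions, $(\psi,b)$ is then the unique optimal hyperplane in (1). The next selection takes an instance of smallest residual from each positive bag.

### 2.2. Reduced systems and their realization

A *system* $(K,q)$ consists of bags of two abstract instances, a symmetric positive definite matrix $K$, and a vector $q$ of *offsets*. Both $K$ and $q$ are indexed by the instances. We write $i'$ for the other instance in the bag of $i$, and $J$ for the permutation matrix of $i\mapsto i'$. For a selection $s$, let

$$\alpha=\arg\min\left\{\tfrac12\alpha^TK\alpha-q^T\alpha:\ \alpha\ge0,\ \alpha_i=0\text{ for }i\notin s\right\},\qquad z=q-K\alpha. \tag{5}$$

A feasible $\alpha$ is optimal exactly when $z_i\le0$ and $\alpha_iz_i=0$ for all $i\in s$. In particular, $\|\alpha\|\le\|q\|/\lambda_{\min}(K)$.

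A *run* is an infinite sequence $s^0,s^1,\ldots$ in which each selection minimizes, in every bag, the residual of the preceding selection. Multiplying $q$ by a positive number does not change the runs.

Let $(K,q)$ have $M$ instances, let $m\ge10M$ be large, and suppose that

$$\|K-2I-J\|\le1/5,\qquad \|q\|_\infty\le m^{-3}.$$

Fix $h\in\{1,2\}$ and orthonormal vectors $\mathbf e_0,\ldots,\mathbf e_M$. Put $t_i=(1-q_i)(m+1)/m$. Choose vectors $\mathbf v_i$ in the span of $\mathbf e_1,\ldots,\mathbf e_M$, forming the columns of a square matrix $V$, such that

$$V^TV=h\left(K-I-J-\frac{tt^T}{m+1}-\frac{\mathbf 1\mathbf 1^T}{m}\right). \tag{6}$$

This is possible because the matrix in parentheses has its eigenvalues in $[1/2,6/5]$. Construct a data set as follows.

(i) Add the patterns $t_i\mathbf e_0+\mathbf v_i$, grouped into positive bags as in the system.

(ii) Add $m$ negative *anchor* bags, each with the pattern $-\mathbf e_0$.

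(iii) Add $m$ positive anchor bags, each with one or two patterns $\mathbf e_0+\kappa_l$. The vectors $\kappa_l$ lie in the span of $\mathbf e_1,\ldots,\mathbf e_M$, have norm at most 1, and are specified later.

(iv) Add to each anchor pattern a unit vector in a new coordinate of its own. If $\nu=0$, also give each bag a new coordinate, and add its unit vector to all patterns of that bag.

The last step is the usual way to absorb squared slacks into the features [6]. It makes $\mathcal D$ the same for both values of $\nu$. The data set has $O(m)$ instances and features, and all norms are at most 3.

Call a selection of the anchors *balanced* if its positive members satisfy

$$\sum_l\kappa_l=0,\qquad\sum_l\kappa_l\kappa_l^T=2(h-1)I. \tag{7}$$

Fix such a selection. Given any $\alpha\in\mathbb R^M$ as multipliers for the patterns in (i), minimize $\mathcal D$ over the multipliers $\mu_l$ of the selected anchors, subject only to $\sum y_la_l=0$. The minimum has the form

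$$\Phi(\alpha)=\tfrac12\alpha^T\tilde K\alpha-\tilde q^T\alpha+\text{constant}.$$

We call $(\tilde K,\tilde q)$ the *reduced system*. The definition also applies to perturbed data. At the minimizer, the selected anchors have residual zero, and the patterns in (i) have residuals $-\nabla\Phi(\alpha)=\tilde q-\tilde K\alpha$.

**Lemma 2.1.** *There is an absolute constant $c_0$ such that the following statements hold for every balanced selection of the anchors.*

(a) *The reduced system of the unperturbed data is $(K,q)$.*

(b) *While each pattern moves by at most $m^{-c_0}$, the reduced system is a smooth function of the data, with first and second derivatives bounded by $m^{O(1)}$.*

(c) *For such data and $\|\alpha\|_1\le m^{-2}$, all $\mu_l$ lie in $(0,1)$ and all unselected anchors have positive residual. From any selection that extends the balanced one, the heuristic keeps the anchors fixed and follows a run of the reduced system.*

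**Proof.** Let $\psi_0$ be the component of $\psi$ on $\mathbf e_0$, and let $\bar\psi=(\psi_1,\ldots,\psi_M)$. For unperturbed data, the equations $z_l=0$ for the selected anchors read

$$2\mu_l=1-\psi_0-y_lb-\langle\bar\psi,\kappa_l\rangle, \tag{8a}$$

where $\kappa_l=0$ for negative anchors. Substituting into $\psi=\sum y_la_l\mathbf x_l$ and $\sum y_la_l=0$, and using (7), we obtain

$$\psi_0=\frac{m+t^T\alpha}{m+1},\qquad b=\frac{\mathbf 1^T\alpha}{m},\qquad\bar\psi=\frac{V\alpha}{h}. \tag{8b}$$

The residual of pattern $i$ is $1-t_i\psi_0-\langle\mathbf v_i,\bar\psi\rangle-b-\alpha_i-\alpha_{i'}$. By (6), it equals $(q-K\alpha)_i$. This proves (a).

For general data, $(\mu,b)$ solves a linear system whose matrix is the anchor block of the Hessian of $\mathcal D$, bordered by the labels. That block is at least $2I$ for unperturbed data. If the patterns move by at most $m^{-2}$, its eigenvalues remain between 1 and $O(m)$, so the bordered matrix has an inverse of norm $m^{O(1)}$. All coefficients are polynomials of degree at most two in the data. Differentiating the inverse proves (b). It gives the same bounds for $\mu$ and the residuals when $\|\alpha\|_1\le1$.

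Let $\|\alpha\|_1\le m^{-2}$. For unperturbed data, (8) gives $\mu_l=1/(2m+2)+O(m^{-2})$. The unselected partner $l'$ of an anchor $l$ has residual

$$1-\psi_0-b-\langle\bar\psi,\kappa_{l'}\rangle-\mu_l=1/(2m+2)+O(m^{-2}).$$

Both estimates survive the perturbation if $c_0$ is large. Moreover, $\|\tilde q\|_\infty\le2m^{-3}$ and $\tilde K\succeq0.7I$, so every solution of (5) for the reduced system has $\|\alpha\|_1\le m^{-2}$. It therefore extends to a solution of (4), which proves (c). □

Next, we construct systems whose runs are long.

## 3. A self-calibrating construction

Throughout this section, $N$ is a sufficiently large upper bound on the number of bags, and $\omega=N^{-2}$. Constants in $O(\cdot)$ are absolute, and $O(\cdot)$ estimates for vectors are coordinatewise.

### 3.1. Timers

The bags are ordered, and bag $t$ has instances $(t,A)$ and $(t,B)$. Let $\Pi$ be the instance–bag incidence matrix, so that $\Pi\Pi^T=I+J$. A matrix $\Lambda$ of the same shape is *admissible* if it has two properties:

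* $\Lambda_{it}=0$ unless bag $t$ precedes the bag of $i$.
* Every entry has absolute value at most $3\omega$, except for entries equal to $-1/100$, of which each row and column has at most one.

Then $\|\Lambda\|\le1/60$, and

$$K=2(\Pi+\Lambda)(\Pi+\Lambda)^T-J\quad\text{satisfies}\quad\|K-2I-J\|\le1/10. \tag{9}$$

Define the vector of *outputs* of the bags by $u=2(\Pi+\Lambda)^T\alpha$. For an instance $i$ in bag $t$,

$$z_i=q_i-(\Lambda u)_i-u_t+\alpha_{i'}. \tag{10}$$

When $\Lambda=0$, a selected instance with $q_i>0$ is replaced if $q_{i'}<q_i/2$ and is kept if $q_{i'}>q_i/2$. Thus a bag can store a bit. The matrix $\Lambda$ lets it control later bags.

A *timer of length $T$ and tolerance $\varepsilon$* consists of an admissible $\Lambda$, a vector $\theta$ with $\|\theta\|_\infty\le1$, and a *final instance* $f$, with the following property. Let $(\tilde K,q)$ be any system with

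$$(1-\omega^3\varepsilon)K\preceq\tilde K\preceq(1+\omega^3\varepsilon)K,\qquad\|q-\theta\|_\infty\le\varepsilon. \tag{11}$$

Then every run that starts with all $A$ instances eventually selects $f$. The first selection $s^j$ containing $f$ has $j\ge T$, and its multiplier $\alpha_f$ is at least $1/5$.

One bag with $\theta=(1,0.45)$ and final instance $B$ is a timer of length 1 and tolerance $\omega^5$.

### 3.2. Control scheme

Let an *inner* timer $(\Lambda^0,\theta^0,f^0)$ be given, with matrix $K^0$, $N_0$ bags, length $T$ and tolerance $\varepsilon_0\le\omega^5$. We place a *controller* before its bags, which will run it $P$ times at scale $\omega$. There are two versions. The *plain* version has tolerance $\varepsilon=\omega^2\varepsilon_0$. The *calibrated* version has tolerance $\varepsilon=\varepsilon_0$.

We retain $\Lambda^0$ among the inner bags. The new vector $\theta$ and the remaining entries of $\Lambda$ are specified through the affine functions

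$$F_i(u)=\theta_i-\sum_{t\text{ in the controller}}\Lambda_{it}u_t.$$

Every controller bag has $F_{(t,A)}=1$. It has *fired* when its $B$ instance is selected.

The controller begins with *clock* bags $c_1,\ldots,c_H$, where

$$F_{(c_1,B)}=\beta_1,\qquad F_{(c_j,B)}=\beta_j+\frac{u_{c_{j-1}}-\beta_{j-1}}{100}\quad(j>1). \tag{12}$$

An ordinary clock bag has $\beta_j=0.498$. A *waiting* bag has $\beta_j=1/2+\omega^3/10$. The new final instance is $(c_H,B)$.

The system is in *phase* $j$ when the fired clock bags are exactly $c_1,\ldots,c_j$. A *schedule* $g=(g_0,\ldots,g_H)$ assigns a scalar or a vector to each phase. We implement it by the affine function

$$\hat g=g_0+\sum_{j=1}^H(g_j-g_{j-1})\frac{1-u_{c_j}}{1-\beta_j}. \tag{13}$$

Two schedules act on the inner instances, a scalar $\chi$ and a vector $w$. Table 1 lists their values. In the plain version, phases $0,\ldots,H$ consist of $P$ repetitions of Reset, Run, Finish. In both versions, $c_j$ is a waiting bag exactly when phase $j$ is a Finish phase.

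**Table 1.** Phases of the controller. The first four belong to a calibration test $(i,\Delta)$, defined below.

| Phase | $\chi$ | $w$ |
|---|---|---|
| Prepare | 0 | $-3\omega^2$ on $i$; $-2\omega^2$ elsewhere |
| Compare | 0 | $\omega^2$ on $i$; $\gamma_i\omega^2+\Delta$ on $i'$; $-2\omega^2$ elsewhere |
| Read | 0 | $\omega^2$ on $i$ and $i'$; $-2\omega^2$ elsewhere |
| Record | 0 | $0$ |
| Reset | 0 | $-3\omega^2$ on $A$ instances; $-2\omega^2$ on $B$ instances |
| Run | 1 | $0$ |
| Finish | 1 | $\omega^2$ on $f^0$; $0$ elsewhere |

### 3.3. Calibration scheme

At scale $\omega$, the inner timer tolerates offset errors of size $\omega\varepsilon_0$. The calibrated controller receives errors of size $\varepsilon_0$ and must reduce them, although its own offsets are equally inaccurate. It does so by using each inner bag as its own comparator. In the plane of its two offsets, a bag switches across one line and switches back across another. These lines meet at the origin, so locating both determines both errors.

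For an inner instance $i$ and an error vector $e$, define

$$\gamma_i=K^0_{ii'}/K^0_{ii}\in[0.4,0.6],\qquad E_i(e)=\gamma_ie_i-e_{i'}.$$

The map $(e_i,e_{i'})\mapsto(E_i(e),E_{i'}(e))$ has an inverse of norm $O(1)$. Let $d_i$ be the vector supported on $\{i,i'\}$ with $E_i(d_i)=1$ and $E_{i'}(d_i)=0$.

Put $\eta=\omega^2\varepsilon$. For each inner instance $i$ in turn, introduce *tests* $\tau=(i,\Delta)$ with $\Delta=8\varepsilon,4\varepsilon,2\varepsilon,\ldots$, ending with the first $\Delta\le\eta$. Each test has the four consecutive phases Prepare, Compare, Read, Record. All tests come before the first Reset.

Each test also has a *sensor* bag $S_\tau$ and a *corrector* bag $R_\tau$. The sensors follow the clock, and the correctors follow the sensors. We use three schedules:

* $g^1_\tau$ is $\omega^2$ before the Read phase of $\tau$, is $\omega^4/10$ in it, and is $-\omega^2$ afterwards.
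* $g^2_\tau$ is $3/4$ in the Record phase of $\tau$, and is 0 otherwise.
* $g^3_\tau$ is 1 up to and including that Record phase, and is $1/2-\omega^2$ afterwards.

Writing $\mathbf 1_i$ for a coordinate vector and "in" for the inner coordinates, set

$$F_{(S_\tau,B)}=\tfrac12+\hat g^1_\tau,\qquad F_{(R_\tau,B)}=\tfrac12+\omega^2(u_{S_\tau}-\hat g^2_\tau), \tag{14a}$$

$$F_{\rm in}=\omega\hat\chi\,\theta^0+\hat w-10\varepsilon\mathbf 1+\sum_{\tau=(i,\Delta)}\Big[\omega^2(\hat g^3_\tau-u_{S_\tau})\mathbf 1_{i'}-2\Delta(1-u_{R_\tau})d_i\Big]. \tag{14b}$$

The plain version uses (14b) with an empty sum. In both versions, $\Lambda$ is admissible and $\|\theta\|_\infty\le1$.

### 3.4. Correctness of the construction

**Lemma 3.1.** *Provided that the total number of bags is at most $N$, both versions are timers of length $PT$. The plain version has $N_0+3P-1$ bags and tolerance $\omega^2\varepsilon_0$. The calibrated version has at most $3P+O(N_0\log N)$ bags and tolerance $\varepsilon_0$.*

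**Proof.** The bag counts follow from the construction. Fix $(\tilde K,q)$ satisfying (11), and a run that starts with all $A$ instances.

*Step 1: matrix errors.* In each iteration, the multipliers and residuals are also those of the system $(K,q')$, where $q'=q-(\tilde K-K)\alpha$. Since $\|\alpha\|\le4\sqrt N$, we have $\|q'-q\|_\infty\le\eta$. The vector $q'$ may change between iterations, whereas $q$ does not.

*Step 2: the controller equations.* Put $p=F(u)+q'-\theta$, and let $r_t=\sum_j\Lambda_{jt}\alpha_j$. If the selected instance $i$ of a controller bag $t$ has zero residual, then (10) and the definition of $u$ give

$$u_t=p_i,\qquad\alpha_i=p_i/2-r_t,\qquad z_{i'}=p_{i'}-p_i/2-r_t. \tag{15}$$

For the inner instances, (10) gives

$$z_{\rm in}=p_{\rm in}-K^0\alpha_{\rm in}. \tag{16}$$

For any selection, these equations produce the solution of (5) as follows. First compute the controller outputs in increasing order. They are $1+O(\varepsilon)$ for unfired bags and lie in $[0.49,0.51]$ for fired bags. Hence $p_{\rm in}=O(N\omega)$. Next let $\alpha_{\rm in}$ solve (5) for $(K^0,p_{\rm in})$, so that $\|\alpha_{\rm in}\|=O(N^{-1/2})$. Finally compute the controller multipliers in decreasing order. Inductively, $|r_t|\le0.011$ and the multipliers lie in $[0.23,0.52]$.

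These multipliers are positive, so the optimality conditions hold. Thus (15) is valid in every iteration. It shows that a fired bag never returns to $A$. An unfired bag fires if its $B$ residual is negative, and stays unfired if that residual is positive.

*Step 3: the clock.* In phase $j$, induction along (12) gives $u_{c_l}=\beta_l+O(\varepsilon)$ for $l\le j$. Every unfired controller bag has $u_t=q_{(t,A)}+O(\eta)$. Therefore each schedule satisfies

$$\hat g=g_j+O\Big(\varepsilon\sum_l\|g_l-g_{l-1}\|_\infty\Big). \tag{17}$$

An unfired clock bag has no fired successor, so its $r_t$ is $O(N\omega)$. By (12) and (15), the bags $c_{j+2},\ldots,c_H$ do not fire, and $c_{j+1}$ fires at once if it is ordinary.

If $c_{j+1}$ is a waiting bag, then the only scheduled change at phase $j+1$ is in $w_{f^0}$. Its $B$ residual is consequently

$$\frac{\omega^3}{10}-\frac{\omega^2\alpha_{f^0}}{1-\beta_{j+1}}+O(\varepsilon). \tag{18}$$

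So the phases occur in order, and each phase before $H$, other than a Run, lasts one iteration.

*Step 4: sensors and correctors.* Fix $\tau=(i,\Delta)$, and let $g^1_\tau,g^2_\tau$ denote the scheduled values in the current phase. An unfired corrector has $B$ residual

$$\omega^2(u_{S_\tau}-g^2_\tau)+O(\varepsilon).$$

It can therefore fire only in its Record phase, and it does so exactly when its sensor has already fired.

While the sensor is unfired, so is the corrector. The $B$ residual of the sensor is then

$$g^1_\tau-\omega^2\alpha_{i'}+O(\varepsilon).$$

Recall that $\varepsilon\le\omega^5$. This residual is positive before Read and negative in Record. In Read, it is positive if $\alpha_{i'}=0$ and negative if $\alpha_{i'}\ge\omega^2/3$. The corrector never fires in the first case and fires in the second. In either case, the sensor has fired by the end of Record.

*Step 5: the inner offsets.* Before the first Run, every clock bag occurring in $\hat\chi$ is unfired. During that time, $\hat\chi=\chi^*+O(N\eta)$ for a fixed number $\chi^*=O(N\varepsilon)$. Define the current error by

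$$e=(q-\theta)_{\rm in}+\omega\chi^*\theta^0-10\varepsilon\mathbf 1-\sum_{\tau=(i,\Delta):\ R_\tau\text{ fired}}\Delta\,d_i.$$

Initially all its coordinates lie in $[-12\varepsilon,-8\varepsilon]$, and $e=O(\varepsilon)$ at all times.

Outside its Record phase, each sensor term in (14b) is $O(\eta)$, by Step 4 and (17). Each corrector term is $O(\eta)$ before firing and $-\Delta d_i+O(\eta)$ afterwards. Thus, in every phase $j$ other than a Record,

$$p_{\rm in}=\omega(\hat\chi-\chi^*)\theta^0+w_j+e+O(N\eta). \tag{19}$$

The first term is $O(N\eta)$ during calibration and $O(\varepsilon)$ in every Reset.

*Step 6: calibration.* Consider a test $(i,\Delta)$. In Prepare, all entries of $p_{\rm in}$ are negative. Hence $\alpha_{\rm in}=0$, and $i$ is selected next.

In Compare, the only positive inner multiplier is $\alpha_i=p_i/K^0_{ii}$. Indeed, with this choice (9) and (16) give negative residuals in all other inner bags. We obtain

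$$z_i=0,\qquad z_{i'}=p_{i'}-\gamma_ip_i=\Delta-E_i(e)+O(N\eta).$$

In Read, for the same reason, the selected member of $\{i,i'\}$ has multiplier at least $\omega^2/3$. By Step 4, the corrector fires exactly when Compare has switched the bag to $i'$.

Let $\zeta=O(N\eta)$ bound the error in the last display. If the corrector fires, then $E_i(e)\ge\Delta-\zeta$, and $E_i(e)$ decreases by $\Delta$. Otherwise $E_i(e)\le\Delta+\zeta$, and $e$ does not change. No other $E_l(e)$ changes in either case. The test therefore takes $E_i(e)$ from $[-\zeta,2\Delta+\zeta]$ into $[-\zeta,\Delta+\zeta]$.

Initially $E_i(e)\in[0,16\varepsilon]$. After all tests, every $E_i(e)$ is $O(N\eta)$, and hence $e=O(N\eta)$.

*Step 7: the repetitions.* In Reset, (19) gives $\alpha_{\rm in}=0$, and all inner bags next select $A$.

During the following Run, the controller selection is fixed and its residuals are zero. Eliminate its multipliers from the actual system $(\tilde K,q)$. The inner bags then follow a run of a *fixed* system $(\tilde K^0,\tilde q^0)$, where $\tilde K^0$ is a Schur complement of a principal submatrix of $\tilde K$.

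The same elimination applied to $K$ gives $K^0$. This follows from (16), because the controller outputs in (15) do not depend on $\alpha_{\rm in}$. Restriction and partial minimization preserve inequalities between quadratic forms. Therefore

$$(1-\omega^3\varepsilon)K^0\preceq\tilde K^0\preceq(1+\omega^3\varepsilon)K^0.$$

In the first iteration of this Run, compare (16) with $z_{\rm in}=\tilde q^0-\tilde K^0\alpha_{\rm in}$. This gives $\tilde q^0=p_{\rm in}+O(\eta)$. By (17) and (19),

$$\tilde q^0=\lambda\omega\theta^0+e+O(N\eta)\quad\text{for some }\lambda=1+O(N\varepsilon).$$

In the plain version, $e+O(N\eta)=O(\omega^2\varepsilon_0)$. In the calibrated version, it is $O(N\omega^2\varepsilon_0)$. Both are at most $\lambda\omega\varepsilon_0$.

The inner timer property now applies to $(\tilde K^0,\tilde q^0/(\lambda\omega))$. The instance $f^0$ is first selected after at least $T$ iterations, and then $\alpha_{f^0}\ge\lambda\omega/5$. The residual (18) is positive before that moment and negative at it. Hence each of the $P$ Run phases ends, and each takes at least $T$ iterations. At the end, $(c_H,B)$ is selected, with multiplier at least $0.23$ by Step 2. □

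**Corollary 3.2.** *The following timers exist for all large $N$.*

(a) *For $5k+1\le N$, a timer with $5k+1$ bags, length $2^k$ and tolerance $\omega^{5+2k}$.*

(b) *A timer with at most $N$ bags, length $N^{\Omega(\log N/\log\log N)}$ and tolerance $\omega^5$.*

**Proof.** Start with the one-bag timer. For (a), apply the plain version $k$ times with $P=2$. For (b), apply the calibrated version $j=\lfloor\log N/(3\log\log N)\rfloor$ times with $P=\lfloor\sqrt N\rfloor$. The length is $P^j$, and the number of bags is at most $4P\,(O(\log N))^j=N^{5/6+o(1)}$. □

## 4. Complexity of the heuristic on perturbed data

In a run of a timer, no selection before the first appearance of $f$ is stable. Otherwise, repeating that selection forever would give a run that never selects $f$. The length of a realized timer is therefore a lower bound on the number of iterations, under any tie-breaking rule.

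Below, a *data set of size $n$* has at most $n$ instances, at most $n$ features, bags of size at most two, and patterns of norm at most 3. All statements hold for each $\nu\in\{0,1\}$, with $C=1$.

### 4.1. Standard starts and arbitrary perturbations

**Theorem 4.1.** *There is a constant $c$ such that, for every large $n$, some data set of size $n$ has the following property. Move each pattern by an arbitrary vector of norm at most $n^{-c}$. Then the heuristic needs*

$$n^{\Omega(\log n/\log\log n)}$$

*iterations to reach a stable selection from the centroid start, from the all-instances start, and from all but a $2^{-\Omega(n)}$ fraction of the initial selections.*

**Proof.** Take the timer of Corollary 3.2(b) with $N=\lfloor n/200\rfloor$, and give its instances the offsets $\omega^2\theta$.

Add $N$ *starter* bags. Each has offsets $(1,-1/2)$ and diagonal block $\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$. The matrix entry between the $A$ instance of a starter and a timer instance $i$ is $W_i$, where $W_i=3\omega$ for $A$ instances and $W_i=2\omega$ for $B$ instances. All other new entries are zero. The enlarged matrix is within $1/5$ of $2I+J$.

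Multiply all offsets by $m^{-3}$, where $m=40N$. Realize the system as in Section 2.2, with $h=1$, singleton anchors and all $\kappa_l=0$. The resulting data set has size $n$.

We solve the first SVM problem on the unperturbed data, in units of $m^{-3}$. In each case, all timer multipliers are zero.

* For an initial selection containing at least one starter instance $A$, give each selected starter instance $A$ the multiplier $1/2$. Its bag has residuals $(0,-1)$. The other starters have zero multipliers and residuals $(1,-1/2)$.
* For the all-instances start, give every starter instance $A$ the multiplier $1/2$. Separate slacks raise the residuals of the starter instances $B$ by $\nu/2$, so these remain negative.
* For the centroid start, the multipliers in each bag must be equal, and optimality concerns the mean residual. Give both instances of every starter the multiplier $1/12$. Their residuals are $(3/4,-3/4)$.

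In every case, timer instance $i$ has residual $\omega^2\theta_i-\lambda W_i$ for some $\lambda\ge1/12$. These residuals are negative. Together with Lemma 2.1(c), this verifies optimality. The next selection takes $B$ in every starter and $A$ in every timer bag.

For perturbed data, solve the same equations on the same support. They are well conditioned, and all the strict inequalities above have inverse polynomial slack. By Lemma 2.1, the next selection is the same if $c$ is large.

From then on, every starter has multiplier zero and residuals $(1+o(1),-1/2+o(1))$, so it remains at $B$. The timer bags follow a run of their principal subsystem. After rescaling the offsets, that subsystem satisfies (11) with $\varepsilon=\omega^5$, again by Lemma 2.1(b) for large $c$. Corollary 3.2(b) gives the bound. The excluded initial selections are those with every starter at $B$, a fraction $2^{-N}$. □

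The same proof with Corollary 3.2(a) gives $2^{\Omega(n)}$ iterations from these starts on unperturbed data.

**Corollary 4.2.** *For the same starts, the bound of Theorem 4.1 holds with probability $1-o(1)$ under independent $\mathcal N(0,\sigma^2)$ noise on all coordinates, in each of the following settings.*

(a) *The data set is that of Theorem 4.1, and $\sigma\le n^{-c-1}$.*

(b) *The data set is a suitable one with at most $n$ patterns of norm at most 3, in dimension $d=n^{O(1)}$, and $\sigma^2=1/(2d)$. Here each noise vector has expected squared length $1/2$.*

**Proof.** Part (a) follows from Gaussian tail bounds.

For (b), let $G$ be the Gram matrix of the data in Theorem 4.1. By (6) and the private anchor coordinates, $G\succeq I/2$. Choose patterns in $\mathbb R^d$ with Gram matrix $G-I/2$. After adding the noise, their Gram matrix $\tilde G$ satisfies $\|\tilde G-G\|\le n^2/\sqrt d$ with probability $1-o(1)$, by Markov's inequality for the squared Frobenius norm.

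We have $\|\tilde G^{1/2}-G^{1/2}\|\le\|\tilde G-G\|^{1/2}$. For a sufficiently large polynomial $d$, the noisy data are therefore isometric to a perturbation allowed by Theorem 4.1. The heuristic depends only on the Gram matrix. □

### 4.2. Gaussian perturbations and arbitrary starts

Next, we use the exponentially long timer of Corollary 3.2(a). Its tolerance is far below the noise level. We provide exponentially many balanced selections of the anchors and show that one of them restores the timer. This needs a probability estimate for very small sets. Let $\varphi_\Gamma$ be the density of $\mathcal N(0,\Gamma)$.

**Lemma 4.3.** *Let $g\sim\mathcal N(0,I_d)$ and $G(g)=t+Ug+\varrho(g)\in\mathbb R^p$, where $\Gamma=UU^T$ satisfies $I/2\preceq\Gamma\preceq2I$. Let $R\ge3(\|t\|+1)$ and $\delta(p+R)\le1/100$. Suppose that $\varrho$ is continuously differentiable, with $\|\varrho\|\le\delta$ and $\|D\varrho\|\le\delta$, on the ball of radius $R$. Then every measurable subset $Q$ of the ball of radius $\delta$ satisfies*

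$$\Pr[\|g\|\le R,\ G(g)\in Q]=\big(1+O(\delta(p+R)+d/R^2)\big)\operatorname{vol}(Q)\,\varphi_\Gamma(t).$$

**Proof.** Write $g=U^T\Gamma^{-1}x+v$, where $x\sim\mathcal N(0,\Gamma)$ and $v\in\ker U$ are independent. Fix $v$. On the convex set where $\|g\|\le R$, the map $x\mapsto G$ is a translation plus a $2\delta$-Lipschitz map. It is injective and has Jacobian $1+O(p\delta)$.

Every preimage of $Q$ satisfies $\|x+t\|\le2\delta$. On this ball, the density of $x$ is $(1+O(\delta R))\varphi_\Gamma(t)$. A change of variables gives the upper estimate.

If $\|v\|\le R/2$, this ball lies in the domain, and the contraction principle shows that every point of $Q$ is attained. The lower estimate follows from $\Pr[\|v\|>R/2]\le4d/R^2$. □

**Theorem 4.4.** *There is a constant $c$ such that, for every large $n$, some data set of size $n$ has the following property. Add independent $\mathcal N(0,\sigma^2)$ noise to all coordinates, where $0<\sigma\le n^{-c}$. With probability $1-o(1)$, there is an initial selection from which the heuristic needs $2^{\Omega(n^{1/21})}$ iterations to reach a stable selection.*

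**Proof.** Take the timer of Corollary 3.2(a) with $N=5k+1$ and $M=2N$. Its tolerance is $2^{-O(k\log k)}$.

*The data.* Let $D\in[k^{10},4k^{10}]$ be a power of 4, and let $\mathbb F$ be the field with $D$ elements. Choose signs $\varsigma_l\in\{1,-1\}$ for $l\in\mathbb F$, with sum zero.

Use $m=MD^2=\Theta(k^{21})$ positive anchor bags, indexed by $(j,l,v)\in\{1,\ldots,M\}\times\mathbb F^2$. Each has an *off* instance with $\kappa=0$ and an *on* instance with

$$\kappa=\varsigma_l\sqrt{2/D}\;\mathbf e_j.$$

Realize $(K,q)=(K,m^{-3}\theta)$ with $h=2$. For a suitable $k=\Theta(n^{1/21})$, the data set has size $n$.

A polynomial $\pi$ over $\mathbb F$ of degree less than $\sqrt D$ defines a selection of the anchors: bag $(j,l,v)$ is on exactly when $v=\pi(l)$. Each of these $D^{\sqrt D}$ selections is balanced. Two distinct polynomials agree at fewer than $\sqrt D$ points.

*Linearization.* Write the noise as $\sigma g$. Let $\Psi_\pi(g)\in\mathbb R^p$ list the entries of $(\tilde K-K)/\sigma$ on and above the diagonal, and those of $(\tilde q-q)/\sigma$, for the reduced system of $\pi$. Here $p=O(k^2)$. By Lemma 2.1 and Taylor's theorem,

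$$\Psi_\pi(g)=L_\pi g+\varrho_\pi(g), \tag{20}$$

where $L_\pi$ is linear, and both $\varrho_\pi$ and its derivative have norm at most $\sigma m^{O(1)}$ for $\|g\|\le2m^2$.

By (2) and the envelope theorem, the derivative of $\Phi(\alpha)$ in the direction $g$ is

$$\sum_l y_la_l(\alpha)\langle\psi(\alpha),g_l\rangle, \tag{21}$$

where the sum runs over instances and $a(\alpha),\psi(\alpha)$ are the unperturbed values.

The entries of the reduced system are combinations of at most four values of $\Phi$, with bounded coefficients, at points with $\|\alpha\|_1\le2$. At those points, (7) and (8) give $\|a(\alpha)\|=O(1)$ and $\|\psi(\alpha)\|=O(1)$. Hence every row of $L_\pi$ has norm $O(1)$.

*Covariances.* Split $g=g'+g''$, where $g''$ consists of the noise of the on instances in the coordinates $\mathbf e_0,\ldots,\mathbf e_M$. By (8a), the multiplier of the selected on instance $(j,l,\pi(l))$ is

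$$\frac{1-\psi_0-b}{2}-\frac{\varsigma_l\psi_j}{\sqrt{2D}}.$$

Let $g''_{l,v}$ collect the noise of the on instances $(j,l,v)$ over all $j$. It follows from (21) that

$$L_\pi g''=\sum_{l\in\mathbb F}B_l\,g''_{l,\pi(l)},$$

where $B_l$ depends only on $\varsigma_l$. The covariance $\Sigma=\sum_lB_lB_l^T$ is independent of $\pi$, and $\|\Sigma\|=O(p)$. Since each sign occurs $D/2$ times, $B_lB_l^T\preceq(2/D)\Sigma$. For distinct polynomials, the cross-covariance therefore lies between $0$ and $(2/\sqrt D)\Sigma$.

We also have $\Sigma\succeq c_1I$ for an absolute constant $c_1>0$. To see this, move instance $(j,l,\pi(l))$ in the direction $\varsigma_lD^{-1/2}\sum_{i=0}^MY_{ji}\mathbf e_i$. The whole direction has norm $\|Y\|_F$. The signs sum to zero, so (21) becomes

$$-\frac1{\sqrt2}\sum_{j=1}^M\sum_{i=0}^MY_{ji}\,\psi_j(\alpha)\psi_i(\alpha).$$

Here $\bar\psi=V\alpha/2$ with $\|V^{-1}\|\le1$, and $\psi_0=(m+t^T\alpha)/(m+1)$. We can choose the $Y_{j0}$ to prescribe the linear part in $\alpha$, and then the other $Y_{ji}$ to prescribe the quadratic part. Thus $g''\mapsto L_\pi g''$ has a right inverse of norm $O(1)$, which proves the claim.

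*The second moment.* Put $t_\pi=\Sigma^{-1/2}L_\pi g'$. Then $\mathbb E\|t_\pi\|^2=O(k^2)$. By Markov's inequality, with probability $1-o(1)$ we have $\|g'\|\le m^2$, and at least half of the polynomials satisfy $\|t_\pi\|^2\le k^3$. Fix such a $g'$, and consider only those polynomials.

Let $\rho=2^{-k^2}$, and let $\mathcal E_\pi$ be the event

$$\|g''\|\le m^2\quad\text{and}\quad\|\Sigma^{-1/2}\Psi_\pi(g)\|_\infty\le\rho.$$

For large $c$, (20) allows us to apply Lemma 4.3 with $R=m^2$, $\delta=m^{-3}$ and $d=m(M+1)$. Uniformly in $\pi$,

$$\Pr[\mathcal E_\pi]=(1+o(1))(2\rho)^p\varphi_I(t_\pi)\ge2^{-O(k^4)}.$$

For $\pi\ne\pi'$, apply the lemma to the two maps together. Their covariance $\Gamma$ satisfies $\|\Gamma-I\|\le2k^{-5}$. Hence

$$\varphi_\Gamma(t_\pi,t_{\pi'})=e^{O(k^{-2})}\varphi_I(t_\pi)\varphi_I(t_{\pi'}),$$

and $\Pr[\mathcal E_\pi\cap\mathcal E_{\pi'}]=(1+o(1))\Pr[\mathcal E_\pi]\Pr[\mathcal E_{\pi'}]$ uniformly.

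Let $Z$ count the events that occur. There are at least $2^{k^5}$ polynomials under consideration, so $\mathbb EZ\to\infty$. Also $\mathbb EZ^2\le\mathbb EZ+(1+o(1))(\mathbb EZ)^2$. By Chebyshev's inequality, $Z>0$ with probability $1-o(1)$.

If $\mathcal E_\pi$ occurs, the reduced system of $\pi$ is within $O(p\rho)$ of $(K,m^{-3}\theta)$. For large $k$, it satisfies (11) after its offsets are multiplied by $m^3$. Start with the anchors selected by $\pi$ and all timer bags at $A$. By Lemma 2.1(c), the heuristic follows a run of the timer and takes at least $2^k$ iterations. □

## 5. Concluding remarks

We have shown that the MI-SVM heuristic, run to a stable selection, admits no smoothed bound polynomial in the input size and $1/\sigma$. This separates it from the $k$-means method. The constructions exploit instances close to the margin: their multipliers can be arbitrarily small, so a bag can act as a switch at any scale.

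The results have two limits. The dimension must grow, because in dimension $d$ hyperplanes induce only $n^{O(d)}$ selections under a fixed tie-breaking order. Exact termination also matters. The optimal value of (1) lies in $[0,n]$, so stopping when an iteration improves it by less than $\delta$ takes $O(1+n/\delta)$ iterations. A polynomial guarantee thus requires some such cutoff, even on noisy data.

From the standard starts, our bound on perturbed data is only quasi-polynomial, because the calibrating bags must themselves be calibrated. Whether an exponential bound holds from a start that is independent of the noise remains open. We also leave open whether a different algorithm can find a stable selection in smoothed polynomial time.
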